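\documentclass{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{enumerate}
\theoremstyle{definition}
\numberwithin{equation}{section}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]

\begin{document}

\title{\bf A short proof of the Dzhaparidze-van Zanten type inequalities for self-normalized martingales}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\begin{minipage}{115mm}
{\bf \small Abstract}.\hskip 2mm {\small
Zhang bounded the tail of a square integrable martingale divided by the sum of its squared large jumps and its truncated conditional variance. We give a short self-contained proof of this theorem, including the supermartingale estimate on which it rests. Once the exponent is written as an integral over the deviation level, the theorem follows from the sign of one derivative and Jensen's inequality. Small and large jumps are handled by the same identity, and no parameter has to be optimized. We also correct a reversed inequality sign in the original statement.}
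\end{minipage}
\end{center}

\section{Introduction}
Bernstein's inequality controls a sum of independent random variables through its variance. If $\xi_1,\dots,\xi_n$ are independent and centered, $|\xi_i|\leq y$, and $S_n=\sum_{i=1}^n\xi_i$ has variance $z$, then for $x\geq 0$,
\begin{equation}\label{bennett}
\mathbb{P}(S_n\geq xz)\leq \exp\{-f(x,y)z\}\leq \exp\Big\{-\frac{x^2z}{2(1+xy/3)}\Big\}.
\end{equation}
The middle bound is Bennett's refinement \cite{B62}. Its rate is
\begin{equation}\label{f}
f(x,y)=\int_0^x\frac{x-u}{1+uy}\,du=
\begin{cases}
\dfrac{(1+xy)\ln(1+xy)-xy}{y^2},& y>0,\\[2mm]
x^2/2,& y=0.
\end{cases}
\end{equation}

For martingales, the variance gives way to $\langle S\rangle_n=\sum_{i=1}^n\mathbb{E}[\xi_i^2|\mathfrak{F}_{i-1}]$. Freedman \cite{F75} showed that the bounds in (\ref{bennett}) then apply to the event $\{S_n\geq xz,\ \langle S\rangle_n\leq z\}$. Dzhaparidze and van Zanten \cite{DV01} removed the boundedness assumption, at the price of enlarging $\langle S\rangle_n$ to
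\[H_n^y=\sum_{i=1}^n\xi_i^21_{\{|\xi_i|>y\}}+\langle S\rangle_n .\]
Fan, Grama and Liu \cite{FGL17} proved that one may use the smaller quantity
\begin{equation}\label{B}
B_n(y)=\sum_{i=1}^n\xi_i^21_{\{\xi_i>y\}}+\sum_{i=1}^n\mathbb{E}[\xi_i^21_{\{\xi_i\leq y\}}|\mathfrak{F}_{i-1}],
\end{equation}
which for $y=0$ had been used by Delyon \cite{De09}.

In a self-normalized inequality, $S_n$ is compared with the random variance term itself. De la Pe\~na \cite{D99} obtained such inequalities for $S_n/\langle S\rangle_n$ and, under conditional symmetry, for $S_n/[S]_n$, where $[S]_n=\sum_{i=1}^n\xi_i^2$. Under a weaker hypothesis than symmetry, Bercu and Touati \cite{BT08} proved that
\[\mathbb{P}\Big(\frac{S_n}{[S]_n}\geq x\Big)\leq\inf_{p>1}\Big(\mathbb{E}\Big[\exp\Big\{-(p-1)\frac{x^2}{2}[S]_n\Big\}\Big]\Big)^{1/p}.\]
Fan and Wang \cite{FW19} found Bernstein type analogues for differences bounded on one side. Zhang \cite{Z20} then treated $S_n/B_n(y)$, assuming only square integrability.

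The purpose of this note is to simplify the proof of Zhang's main theorem. The shortest earlier proof known to us is that of \cite{Z20}, completed by the lemma it quotes from \cite{FGL17}. It uses
\begin{enumerate}[(i)]
\item the monotonicity of $(e^t-1-t)/t^2$ on $\mathbb{R}$, for the jumps $\xi_i\leq y$;
\item the inequality $e^{t-t^2/2}\leq 1+t$, $t\geq0$, for the jumps $\xi_i>y$, followed by a comparison of the coefficients obtained in the two cases;
\item Markov's and H\"older's inequalities with a free exponential parameter, which is then optimized;
\item the inequality $e^t-1-t\leq t^2/(2(1-t/3))$, $0\leq t<3$, and a second optimization, to reach Bernstein's rate.
\end{enumerate}
We work instead with the estimate
\begin{equation}\label{key}
\mathbb{E}\Big[\exp\Big\{\int_0^x\frac{S_n-uB_n(y)}{1+uy}\,du\Big\}\Big]\leq 1 .
\end{equation}
Its proof rests on one algebraic identity, (\ref{identity}) below, which replaces (i) and (ii). The rate (\ref{f}) can be read off from the integrand in (\ref{key}), so (iii) and (iv) each reduce to one line of Jensen's inequality. None of the three auxiliary facts about the exponential in (i), (ii) and (iv) is needed, both optimizations disappear, and $y=0$ requires no separate treatment.

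As a statement, (\ref{key}) is not new. The substitution $\lambda=y^{-1}\ln(1+xy)$ turns it into the supermartingale bound that \cite{Z20} takes from \cite{FGL17}. Our contribution is its integral form and the proof that this form allows. Multiplying one-step bounds is the standard method of \cite{F75}, and our first use of Jensen's inequality is a variant of the H\"older step of \cite{BT08}. Comparing Bennett's rate with Bernstein's by Jensen's inequality is also a known device; see Pollard \cite{P02}.

Section 2 states the theorem and Section 3 records two further consequences of (\ref{key}). All proofs are in Section 4, and that of the main theorem is entirely contained in Section 4.1.

\section{Main Result}
Throughout, $\mathfrak{F}_0\subseteq\cdots\subseteq\mathfrak{F}_n$ is a filtration, and each $\xi_i$ is a square integrable $\mathfrak{F}_i$-measurable random variable with $\mathbb{E}[\xi_i|\mathfrak{F}_{i-1}]=0$. We put $S_n=\sum_{i=1}^n\xi_i$ and define $f(x,y)$ and $B_n(y)$ by (\ref{f}) and (\ref{B}). As in \cite{Z20}, the event $\{S_n/B_n(y)\geq x\}$ is identified with
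\[W=\{S_n\geq xB_n(y)\}.\]
Since $S_n=0$ almost surely on $\{B_n(y)=0\}$, no other convention for $0/0$ gives a larger probability.

\begin{theorem}[Zhang {\cite[Theorem 2.1]{Z20}}]\label{main}
Let $x,y\geq0$. Then
\begin{align}
\mathbb{P}\Big(\frac{S_n}{B_n(y)}\geq x\Big)
&\leq\inf_{p>1}\Big(\mathbb{E}\big[\exp\{-(p-1)f(x,y)B_n(y)\}1_W\big]\Big)^{1/p}\label{m1}\\
&\leq\inf_{p>1}\Big(\mathbb{E}\Big[\exp\Big\{-\frac{(p-1)x^2}{2(1+xy/3)}B_n(y)\Big\}1_W\Big]\Big)^{1/p}\label{m2}\\
&\leq\inf_{p>1}\Big(\mathbb{E}\Big[\exp\Big\{-\frac{(p-1)x^2}{2(1+xy/3)}B_n(y)\Big\}\Big]\Big)^{1/p},\label{m3}
\end{align}
and for every $z>0$,
\begin{equation}\label{m4}
\mathbb{P}\Big(\frac{S_n}{B_n(y)}\geq x,\ B_n(y)\geq z\Big)\leq e^{-f(x,y)z}\leq\exp\Big\{-\frac{x^2z}{2(1+xy/3)}\Big\}.
\end{equation}
\end{theorem}

In \cite{Z20} the last assertion is printed with $B_n(y)\leq z$, and in that form it is false. Take $n=1$, $\mathfrak{F}_0$ trivial, $\xi_1=\pm1$ with equal probabilities, $x=y=1$ and $z=2$. Then $B_1(1)=1$, and the printed inequality reads $1/2\leq e^{-3/4}=0.472\ldots$ The intended condition is evidently $B_n(y)\geq z$, which is the one that appears when the theorem is specialized to $y=0$ in \cite[Corollary 2.1]{Z20}. A valid bound under the condition $B_n(y)\leq z$ is (\ref{dvz}) below.

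\section{Application}
\subsection{The normalizer of Dzhaparidze and van Zanten}
The integrand in (\ref{key}) decreases when $B_n(y)$ is increased. This gives the following two statements at no extra cost.

\begin{theorem}\label{larger}
Theorem \ref{main} remains true if $B_n(y)$ is replaced everywhere, including in $W$, by any finite random variable $V\geq B_n(y)$, for instance by $H_n^y$. In addition, for $x,y\geq0$ and $z>0$,
\begin{equation}\label{dvz}
\mathbb{P}\big(S_n\geq xz,\ B_n(y)\leq z\big)\leq e^{-f(x,y)z}.
\end{equation}
\end{theorem}
The choice $V=H_n^y$ is mentioned in \cite{Z20}. Inequality (\ref{dvz}) is the fixed-time case of \cite[Theorem 2.1]{FGL17}.

\subsection{Normalization by the square root}
Combining (\ref{key}) with the slicing method of Liptser and Spokoiny \cite{LS00}, we obtain a bound for $S_n/\sqrt{B_n(y)}$.

\begin{theorem}\label{root}
Let $x,y\geq0$, $b>0$ and $M\geq1$. Then
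\[
\mathbb{P}\Big(\frac{S_n}{\sqrt{B_n(y)}}\geq x,\ b\leq\sqrt{B_n(y)}\leq bM\Big)
\leq\sqrt{e}\,\big(1+(1+x)\ln M\big)\,e^{-f(x,y/b)}.
\]
\end{theorem}
This implies \cite[Theorem 2.2]{Z20}, which has $2(1+x)$ in place of $1+x$ and the smaller rate $x^2/(2(1+\frac{xy}{3b}))$ in place of $f(x,y/b)$.

\section{Proof of Theorems}
We fix $y\geq0$ and write $S=S_n$ and $B=B_n(y)$.

\subsection{Proof of Theorem \ref{main}}
\begin{lemma}\label{lem}
Inequality (\ref{key}) holds for every $x\geq0$.
\end{lemma}

\begin{proof}
For $u\geq0$ put
\[\lambda=\lambda(u)=\int_0^u\frac{ds}{1+sy},\qquad g=g(u)=\int_0^u\frac{s\,ds}{1+sy},\]
so that $g'=u\lambda'$ and $u-\lambda=gy$. Given $t\in\mathbb{R}$, let $\alpha=t1_{\{t\leq y\}}$, $\beta=t1_{\{t>y\}}$ and
\[F(u)=(1+\lambda t+g\alpha^2)\,e^{g\beta^2-\lambda t}.\]
Since $\alpha+\beta=t$ and $\alpha\beta=0$, the derivative $F'(u)$ is the positive number $\lambda'e^{g\beta^2-\lambda t}$ times
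\begin{equation}\label{identity}
\begin{aligned}
t+u\alpha^2+(u\beta^2-t)(1+\lambda t+g\alpha^2)
&=(u-\lambda)t^2-g\alpha^3+u\lambda\beta^3\\
&=t^2\big(g(y-\alpha)+u\lambda\beta\big).
\end{aligned}
\end{equation}
This is nonnegative, because $\alpha\leq y$ and $\beta\geq0$. Hence $F(x)\geq F(0)=1$.

From now on, $\lambda$ and $g$ are evaluated at $x$. Put $v_i=\mathbb{E}[\xi_i^21_{\{\xi_i\leq y\}}|\mathfrak{F}_{i-1}]$. Using $F(x)\geq1$ with $t=\xi_i$, we get
\[
\mathbb{E}\big[e^{\lambda\xi_i-g\xi_i^21_{\{\xi_i>y\}}}\big|\mathfrak{F}_{i-1}\big]
\leq\mathbb{E}\big[1+\lambda\xi_i+g\xi_i^21_{\{\xi_i\leq y\}}\big|\mathfrak{F}_{i-1}\big]
=1+gv_i\leq e^{gv_i}.
\]
Thus the adapted factors $\exp\{\lambda\xi_i-g\xi_i^21_{\{\xi_i>y\}}-gv_i\}$ have conditional means at most $1$. By successive conditioning, their product $e^{\lambda S-gB}$ has mean at most $1$, and this is (\ref{key}).
\end{proof}

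Write $f=f(x,y)$. On $W$ we have $S-uB\geq(x-u)B$, so the integral in (\ref{key}) is at least $fB$ by (\ref{f}). Therefore
\begin{equation}\label{onW}
\mathbb{E}\big[e^{fB}1_W\big]\leq1 .
\end{equation}
The first inequality in (\ref{m4}) follows at once. For (\ref{m1}), let $p>1$ and assume, as we may, that $\mathbb{P}(W)>0$. Jensen's inequality for the convex decreasing function $r\mapsto r^{1-p}$, together with (\ref{onW}), gives
\[\mathbb{E}\big[e^{-(p-1)fB}\,\big|\,W\big]\geq\big(\mathbb{E}[e^{fB}\,|\,W]\big)^{1-p}\geq\mathbb{P}(W)^{p-1}.\]
Multiplying by $\mathbb{P}(W)$ and taking $p$-th roots proves (\ref{m1}).

Finally, for $x>0$ the probability density $2(x-u)/x^2$ on $[0,x]$ has mean $x/3$. Jensen's inequality for $u\mapsto1/(1+uy)$ therefore yields
\[f=\frac{x^2}{2}\int_0^x\frac{1}{1+uy}\cdot\frac{2(x-u)}{x^2}\,du\geq\frac{x^2}{2(1+xy/3)},\]
and for $x=0$ both $f$ and this lower bound vanish. This proves (\ref{m2}) and the second inequality in (\ref{m4}). Dropping the indicator gives (\ref{m3}). \qed

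\subsection{Proof of Theorem \ref{larger}}
If $V\geq B$ and $S\geq xV$, then $S-uB\geq(x-u)V$ for all $u\geq0$. Lemma \ref{lem} thus gives, for every finite random variable $V$,
\[\mathbb{E}\big[e^{f(x,y)V}1_{\{S\geq xV,\ B\leq V\}}\big]\leq1 .\]
When $V\geq B$, this is (\ref{onW}) with $V$ in place of $B$, and the rest of Section 4.1 applies unchanged. When $V$ is the constant $z$, it is (\ref{dvz}). \qed

\subsection{Proof of Theorem \ref{root}}
The bound exceeds $1$ when $x=0$, so let $x>0$. Put $\rho=\sqrt{B}$ and $c=1+1/x$. The event in question is covered by the events
\[Q_k=\{S\geq x\rho,\ bc^k\leq\rho<bc^{k+1}\},\qquad k=0,1,\dots,\lfloor\ln M/\ln c\rfloor .\]
As $\ln c\geq1/(1+x)$, there are at most $1+(1+x)\ln M$ of them. Let $x_k=x/(bc^k)$. On $Q_k$ we have $\rho\geq b$ and $x\leq x_k\rho\leq x+1$. Substituting $s=u\rho$ and splitting the integral at $s=x$, we find that on $Q_k$,
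\begin{align*}
\int_0^{x_k}\frac{S-uB}{1+uy}\,du&\geq\int_0^{x_k\rho}\frac{x-s}{1+sy/\rho}\,ds\\
&\geq f(x,y/b)-\int_x^{x+1}(s-x)\,ds=f(x,y/b)-\frac12 .
\end{align*}
Lemma \ref{lem}, applied with $x_k$ in place of $x$, now gives $\mathbb{P}(Q_k)\leq\sqrt{e}\,e^{-f(x,y/b)}$. Summing over $k$ completes the proof. \qed

\end{document}
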